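# Sharp Approximation Thresholds for the Slope Bound of Barrier-Based Model Predictive Control

Claude

*Autonomous unpublished manuscript*

**Abstract**—Multiplier tests for barrier-based model predictive control depend on the least curvature $m$ of the barrier. The accuracy with which $m$ can be bounded in polynomial time is determined for hard two-sided linear constraints. Suppose that the two limits of each constraint differ in magnitude by a factor of at most $\rho$, and that the gradient recentered logarithmic barrier is used. Then one eigenvalue computation gives $m$ within the factor $(1+\rho)^2(1+\rho^2)/(8\rho^2)$. Every smaller constant factor is shown to be NP-hard, even for a box with added symmetric constraints on at most three inputs each. For two loops with identical first-order channels, the true gain margin and the true uncertainty margin, respectively, have the threshold $(1+\rho)(1+\rho^2)/(\rho(1+\sqrt\rho)^2)$. Both thresholds are found for every weighting of the two limits, and a weighting is given for which they equal one.

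## I. Introduction

Model predictive control (MPC) with input constraints can be viewed as a static nonlinearity in feedback with a linear plant. The robustness that can be certified depends on how tightly the slope of this nonlinearity is bounded. In this paper we determine how tight a bound can be computed efficiently when the constraints are enforced by a logarithmic barrier.

Integral quadratic constraints (IQCs) [1] turn slope bounds into stability tests, and Zames–Falb multipliers for the quadratic program of MPC were obtained in [2]. Barrier-based MPC was introduced with gradient recentering in [3], and weight recentering followed in [4]. Petsagkourakis, Heath, Carrasco and Theodoropoulos [5] showed that a barrier with weight $\mu$ and least curvature $m$ lowers the slope bound from $H^{-1}$ to $(H+\mu mI)^{-1}$, where $H$ is the Hessian of the cost. Their tests credit the barrier only through $\mu m$. They compute $m$ for boxes, propose global optimization for staged constraints, and identify this nonconvex problem as a possible bottleneck [5, Remark 2, Appendix A]. The recent framework [6] takes $m$ as given.

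Several neighboring problems are known to be hard. These include strong convexity of quartic polynomials [7], self-concordance [8] and approximation of the real structured singular value [9]. Global stability of constrained linear MPC with arbitrary plants is undecidable [10]. None of these results concerns the curvature of a logarithmic barrier. The closest work in technique is on quadratic maximization over polytopes [11], [12] and on the encoding of label cover by a subspace [13], [14]. Lemma IV.2, our starting point, adapts those ideas.

In this paper we first bound the curvature of each constraint separately. The main result is that the worst-case factor lost in this way cannot be reduced in polynomial time unless P = NP. The same holds, with a smaller factor, for the true margins of two simple loops. This second limit applies to every polynomial-time stability test, whether or not it uses multipliers. The new step is a product construction that hides a strongly one-sided vector in a subspace. A change of barrier weights removes both gaps.

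Section II fixes the notation and Section III formulates the problem. Section IV collects the background from complexity theory. The computable bounds are derived in Section V and the matching lower bounds in Section VI. Section VII treats closed-loop margins and gives a numerical example, and Section VIII concludes.

## II. Notation

The Euclidean norm is $|x|$, the maximum norm is $\|x\|_\infty$, and $\lambda_{\min}$ is the least eigenvalue. The vector of ones is $\mathbf 1$ and the indicator vector of a set $S$ is $\mathbf 1_S$. For a sequence, $\|x\|_T^2=\sum_{k=0}^T|x_k|^2$. All problem data and fixed parameters are rational. A subspace is given by a rational spanning set.

## III. Formulation of Barrier MPC with Two-Sided Constraints

After the predicted states are eliminated, the controller computes

$$\phi(\theta)=\arg\min_u\ \tfrac12u^THu-\theta^Tu+\mu B(u),$$

where $H\succ0$, $\mu>0$, and $\theta$ is linear in the state. Thus $u=\phi(\theta)$ if and only if

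$$\theta=Hu+\mu\nabla B(u).\tag{1}$$

The best constant available to the tests of [5] is

$$m=\inf_{u\in\operatorname{int}\mathcal U}\lambda_{\min}\big(\nabla^2B(u)\big),$$

where $\mathcal U$ is the constraint set. Except in Section VI-D we take

$$\mathcal U=\{u\in\mathbb R^n:\ -1\le l_i^Tu\le\rho_i\ \text{ for all } i\},$$

where $\rho_i\ge1$ and the $l_i$ span $\mathbb R^n$. Every two-sided constraint that holds strictly at the origin takes this form after a change of scale and sign. The barrier is

$$B(u)=\sum_i\beta_{\rho_i,\omega_i}(l_i^Tu),\qquad \beta_{\rho,\omega}(t)=t-\ln(1+t)-\omega\Big(\frac t\rho+\ln\Big(1-\frac t\rho\Big)\Big),$$

with weights $\omega_i>0$. The choice $\omega_i=1$ is the gradient recentered barrier of [3]. For $\omega_i=\rho_i$ the linear terms cancel, which gives a weight recentered barrier in the sense of [4].

**Definition 1.** Constraint $i$ has *type* $(\rho_i,\omega_i)$. It is *symmetric* if its type is $(1,1)$, in which case its barrier is $-\ln(1-t^2)$. The class $\mathcal C(\rho,\omega)$ contains the instances, of any dimension, in which every constraint is symmetric or has type $(\rho,\omega)$.

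## IV. Background

### A. Approximation and Gap Problems

A number $\hat f$ approximates $f>0$ *within the factor* $\alpha$ if $\hat f\le f\le\alpha\hat f$. Our estimates are obtained from eigenvalues. They can be rounded down to any prescribed relative accuracy in polynomial time, and we disregard this rounding.

Two cases (Y) and (N) are *NP-hard to distinguish* if a polynomial-time map sends satisfiable 3-CNF formulas to (Y) and unsatisfiable ones to (N). Suppose that $f\le f_Y$ in case (Y) and $f\ge f_N$ in case (N). Then any approximation within a factor below $f_N/f_Y$ separates the cases, and is therefore NP-hard.

### B. Label Cover

A label cover instance is a bipartite multigraph with a map $\pi_e:\Sigma\to\Sigma'$ for each edge $e=(v,w)$. Left vertices receive labels in $\Sigma$ and right vertices labels in $\Sigma'$. The edge $e$ is satisfied if $\pi_e$ sends the label of $v$ to that of $w$. The PCP theorem and parallel repetition give the following.

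**Theorem IV.1** [15], [16]. *For every $\zeta>0$ there are finite sets $\Sigma,\Sigma'$ for which these cases are NP-hard to distinguish: (Y) some labeling satisfies every edge; (N) no labeling satisfies more than a fraction $\zeta$ of the edges.*

We use it through a geometric consequence, in the manner of [11]–[14].

**Lemma IV.2.** *For every $\delta>0$, these cases are NP-hard to distinguish for a subspace $Y\subseteq\mathbb R^p$:*

- *(Y) $Y$ contains a vector in $\{-1,1\}^p$.*
- *(N) $|y|^2/p\le\delta^2\|y\|_\infty^2$ for all $y\in Y$.*

*Proof:* See Appendix A. ∎

## V. Curvature Bounds for Barrier MPC

Three constants of the scalar barrier determine all the thresholds.

**Lemma V.1.** *For $\beta=\beta_{\rho,\omega}$ the function $\beta''$ is convex on $(-1,\rho)$, and*

$$h_0:=\beta''(0)=1+\frac{\omega}{\rho^2},$$

$$h_1:=\inf_{t\ne0}\frac{\beta'(t)}t=\frac{(1+\sqrt{\omega/\rho})^2}{1+\rho},\qquad h_2:=\min_t\beta''(t)=\frac{(1+\omega^{1/3})^3}{(1+\rho)^2}.$$

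*Moreover $h_2\le h_1\le h_0$.*

*Proof:* The slacks $s_1=1+t$ and $s_2=\rho-t$ have sum $1+\rho$, and

$$\frac{\beta'(t)}t=\frac1{s_1}+\frac{\omega/\rho}{s_2},\qquad \beta''(t)=\frac1{s_1^2}+\frac\omega{s_2^2}.$$

Both functions are convex. Their minima occur at $s_2/s_1=\sqrt{\omega/\rho}$ and $s_2/s_1=\omega^{1/3}$, respectively. Finally, $\beta'(t)/t$ is an average of $\beta''$ and tends to $h_0$ as $t\to0$. ∎

Define

$$\alpha_1(\rho,\omega)=h_0/h_1,\qquad \alpha_2(\rho,\omega)=h_0/h_2.$$

For a symmetric constraint $h_0=h_1=h_2=2$, so both ratios equal one. For an instance, let

$$W_j=\sum_ih_j(\rho_i,\omega_i)\,l_il_i^T,\qquad \bar\alpha_j=\max_i\alpha_j(\rho_i,\omega_i).$$

**Theorem V.2.** *For all $u\in\operatorname{int}\mathcal U$ and $j=1,2$,*

$$\nabla^2B(u)\succeq W_2,\qquad u^T\nabla B(u)\ge u^TW_1u,\qquad \nabla^2B(0)=W_0\preceq\bar\alpha_jW_j.$$

*Hence $\lambda_{\min}(W_2)$ approximates $m$ within the factor $\bar\alpha_2$. The map $\phi$ is slope-restricted on $[0,(H+\mu W_2)^{-1}]$ and lies in the sector $[0,(H+\mu W_1)^{-1}]$.*

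*Proof:* Apply Lemma V.1 to each term of $B$. This gives the three inequalities, and so

$$\lambda_{\min}(W_2)\le m\le\lambda_{\min}(W_0)\le\bar\alpha_2\lambda_{\min}(W_2).$$

For $u=\phi(\theta)$ and $u'=\phi(\theta')$, equation (1) yields

$$(u-u')^T(\theta-\theta')\ge(u-u')^T(H+\mu W_2)(u-u'),\qquad u^T\theta\ge u^T(H+\mu W_1)u.$$

These are the stated slope and sector conditions. ∎

**Remark 1.** For the gradient recentered barrier,

$$\alpha_2(\rho,1)=\frac{(1+\rho)^2(1+\rho^2)}{8\rho^2},\qquad \alpha_1(\rho,1)=\frac{(1+\rho)(1+\rho^2)}{\rho(1+\sqrt\rho)^2}.\tag{2}$$

With $y=\rho^{1/2}+\rho^{-1/2}$ these equal $y^2(y^2-2)/8$ and $y(y^2-2)/(y+2)$, so they increase with $\rho$. The factors (2) therefore apply whenever all $\rho_i\le\rho$.

For this barrier, $m=\lambda_{\min}(W_2)$ exactly if some point lies midway between the limits of every constraint. This recovers the box formula of [5]. It also covers identical amplitude limits combined with symmetric limits on differences of inputs.

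**Corollary 1.** *If $\omega_i=\rho_i^3$ for all $i$, then $W_0=W_1=W_2$ and $m=\lambda_{\min}(\nabla^2B(0))$.*

*Proof:* For $\omega=\rho^3$, Lemma V.1 gives $h_0=h_1=h_2=1+\rho$. ∎

These weights cancel the third derivative at the origin, so that $\phi$ attains its largest slope there. They are at least one, so the barrier remains self-concordant. The price is a heavier penalty near the farther limit.

## VI. Lower Bounds for Barrier MPC

Theorem V.2 ignores the question of which slacks can be enlarged together. This section shows that no efficient use of that information improves the worst-case factor.

### A. One-Sided Vectors in a Subspace

Convexity of $\beta''$ gives

$$\beta''(t)\ge h_0+\beta'''(0)\,t.\tag{3}$$

Curvature can therefore fall below its value at the origin only through a cubic form. The next lemma makes that form either nearly maximal or nearly zero.

**Lemma VI.1.** *Fix an integer $r\ge1$ and $\eta>0$, and put $q=2^{-r}$. These cases are NP-hard to distinguish for a subspace $V\subset\mathbb R^n$ orthogonal to $\mathbf 1$:*

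- *(Y) $V$ contains $\tau=\mathbf 1_S-q\mathbf 1$ for some set $S$ of $qn$ indices.*
- *(N) For all $t,x\in V$,*

$$\Big|\sum_it_ix_i^2\Big|\le\eta\,\|t\|_\infty|x|^2.\tag{4}$$

*Proof:* Take $Y\subseteq\mathbb R^p$ from Lemma IV.2 with $\delta=q\eta$. Let $\Omega=\{1,\dots,p\}\times\{-1,1\}$. Identify $y\in Y$ with the function $(j,s)\mapsto sy_j$ on $\Omega$. This function has mean zero, and has the same mean square and maximum norm as $y$.

Put $n=(2p)^r$ and regard vectors in $\mathbb R^n$ as functions of $(\xi_1,\dots,\xi_r)\in\Omega^r$. Write $\mathbb E$ for the uniform mean and $\|x\|^2=\mathbb E x^2$. For nonempty $J\subseteq\{1,\dots,r\}$, let

$$V_J=\operatorname{span}\Big\{\prod_{k\in J}y^{(k)}(\xi_k):\ y^{(k)}\in Y\Big\},\qquad V=\sum_{J\ne\emptyset}V_J.$$

Since $r$ is fixed, $V$ is constructed in polynomial time.

Reversing the sign component of $\xi_k$ multiplies a function in $V_J$ by $-1$ if $k\in J$, and leaves it unchanged otherwise. This has three consequences.

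1. The spaces $V_J$ are orthogonal to each other and to $\mathbf 1$.
2. The component $t_J$ of $t\in V$ is a signed average of the $2^r$ sign-reversed copies of $t$. Hence $\|t_J\|_\infty\le\|t\|_\infty$.
3. $\mathbb E[t_Jx_Kx_L]=0$ unless $J$ is the symmetric difference of $K$ and $L$.

In case (Y), let $y\in Y$ take the values $\pm1$. Then $\prod_{k=1}^r\frac12(1+y(\xi_k))$ is the indicator of a set $S$ of size $qn$. When the product is expanded, its constant term is $q$ and all other terms lie in $V$. Thus $\tau\in V$.

In case (N), let $J\neq\emptyset$ be the symmetric difference of $K$ and $L$, and choose $k\in J$. Exactly one of $K,L$ contains $k$, say $k\notin L$. Fix all arguments except $\xi_k$. Then $x_L$ is constant, while $t_J$ is an element of $Y$ and so has mean square at most $\delta^2\|t\|_\infty^2$. Averaging over the other arguments gives

$$\|t_Jx_L\|\le\delta\|t\|_\infty\|x_L\|.$$

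By the Cauchy–Schwarz inequality,

$$|\mathbb E[t_Jx_Kx_L]|\le\delta\|t\|_\infty\|x_K\|\,\|x_L\|.$$

Each pair $(K,L)$ contributes for at most one $J$. Therefore

$$|\mathbb E[tx^2]|\le\delta\|t\|_\infty\Big(\sum_K\|x_K\|\Big)^2\le2^r\delta\,\|t\|_\infty\|x\|^2.$$

Multiplication by $n$ gives (4). ∎

### B. Two-Sided Constraints

The main result says that it is hard to tell whether the curvature is near its lower bound or near its value at the origin.

**Theorem VI.2.** *Fix $\rho\ge1$, $\omega>0$ and $\varepsilon>0$. These cases are NP-hard to distinguish in $\mathcal C(\rho,\omega)$:*

- *(Y) $m\le h_2+\varepsilon$, and $\nabla B(u)=\lambda u$ for some interior $u\ne0$ and some $0<\lambda\le h_1+\varepsilon$.*
- *(N) $m\ge h_0-\varepsilon$.*

*Proof:* Write $\beta=\beta_{\rho,\omega}$ and $h_3=|\beta'''(0)|$. Choose $\eta>0$ with $h_3\rho\eta\le\varepsilon$, and an integer $c$ with $2c^2\ge h_0$. The integer $r$ will be chosen below, with $q<1/\rho$.

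Take $V$ from Lemma VI.1 and compute its orthogonal projector $P$. Impose

$$-1\le(Pu)_i\le\rho,\qquad -1\le c\,(u-Pu)_i\le1,\qquad i=1,\dots,n.$$

The first family has type $(\rho,\omega)$ and the second is symmetric.

In case (N), let $u$ be interior and $x\in\mathbb R^n$. Put $t=Pu$ and $z=Px$, so that $t,z\in V$ and $\|t\|_\infty\le\rho$. By (3) and (4),

$$\begin{aligned}x^T\nabla^2B(u)x&\ge\sum_i\beta''(t_i)z_i^2+2c^2|x-z|^2\\&\ge(h_0-h_3\rho\eta)|z|^2+h_0|x-z|^2\\&\ge(h_0-\varepsilon)|x|^2.\end{aligned}$$

In case (Y), let $s\in(-1,\rho)$ be nonzero. The point $s\tau$ lies in $V$ and has entries $(1-q)s$ and $-qs$, so it is interior. The indices in $S$ carry the fraction $1-q$ of $|\tau|^2$. Hence

$$\frac{\tau^T\nabla^2B(s\tau)\tau}{|\tau|^2}=(1-q)\beta''((1-q)s)+q\beta''(-qs).\tag{5}$$

The vector with entries $\beta'(s\tau_i)$ is constant on $S$ and on its complement. It is therefore a combination of $\tau$ and $\mathbf 1$. Since $P\tau=\tau$ and $P\mathbf 1=0$,

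$$\nabla B(s\tau)=\lambda\,s\tau,\qquad \lambda=\frac{\beta'((1-q)s)-\beta'(-qs)}s>0.\tag{6}$$

As $q\to0$, the right side of (5) tends to $\beta''(s)$ and $\lambda$ tends to $\beta'(s)/s$. Choose one value of $s$ with $\beta''(s)<h_2+\varepsilon$ and one with $\beta'(s)/s<h_1+\varepsilon$. Both assertions then hold for a sufficiently large $r$ that depends only on $\rho,\omega,\varepsilon$. ∎

**Corollary 2.** *On $\mathcal C(\rho,\omega)$ the constant $m$ can be approximated in polynomial time within the factor $\alpha_2(\rho,\omega)$. Every smaller constant factor is NP-hard.*

*Proof:* Use Theorem V.2, and let $\varepsilon\to0$ in Theorem VI.2. ∎

**Remark 2.** Unless P = NP, every polynomial-time procedure that returns valid lower bounds on $m$ returns at most $h_2+\varepsilon$ on some instance with $m\ge h_0-\varepsilon$. The hard set can serve as a single stage of a staged constraint set. The stage decomposition in [5] therefore does not avoid the obstacle when the number of inputs grows.

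### C. Box Constraints with Sparse Coupling

By Theorem V.2, $m$ is explicit when all constraints are symmetric. It is also explicit for a box. Combining the two already gives the full threshold.

**Theorem VI.3.** *Consider instances made of the box $[-1,\rho]^n$, with constraints of type $(\rho,\omega)$, and of symmetric constraints on at most three inputs each. Theorem VI.2 holds for these instances, with the second assertion of (Y) replaced by*

$$|\nabla B(u)|\le(h_1+\varepsilon)|u|\quad\text{for some interior }u\neq0.$$

*In particular, Corollary 2 holds for them.*

*Proof:* See Appendix B. ∎

### D. General Polytopes

Let $\mathcal U$ be a full-dimensional polytope described by slacks $s_i(u)=w_i-l_i^Tu\ge0$, with repetitions allowed. Its unweighted logarithmic barrier, with or without gradient recentering, has Hessian $\sum_il_il_i^T/s_i(u)^2$.

The *asymmetry* $\rho(\mathcal U)$ is the least $\rho$ such that $u_0-\mathcal U\subseteq\rho(\mathcal U-u_0)$ for some $u_0\in\mathcal U$. It is classical that $\rho(\mathcal U)\le n$, and a best center can be found by linear programming [17].

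**Theorem VI.4.** *For this barrier, $m$ can be approximated in polynomial time within the factor $(1+\rho(\mathcal U))^2\le(n+1)^2$. For fixed $\rho\ge1$, every constant factor below $(1+\rho)^2$ is NP-hard on polytopes with $\rho(\mathcal U)\le\rho$. On general polytopes every constant factor is NP-hard.*

*Proof:* Compute $\bar s_i=\max_{\mathcal U}s_i$. Then maximize $\nu$ over $(u_0,\nu)$ subject to $s_i(u_0)\ge\nu\bar s_i$ for all $i$. A center in the definition of $\rho(\mathcal U)$ satisfies $\bar s_i\le(1+\rho(\mathcal U))s_i(u_0)$, so the optimum has $\nu\ge1/(1+\rho(\mathcal U))$. At this optimum,

$$\nabla^2B(u)\succeq\nu^2\nabla^2B(u_0)\quad\text{for all interior }u.$$

Thus $\nu^2\lambda_{\min}(\nabla^2B(u_0))$ is the required estimate.

For the lower bound, take the instances of Theorem VI.2 with $\omega=1/J$, where $J$ is a positive integer. They satisfy $-\mathcal U\subseteq\rho\,\mathcal U$. List each inequality $(Pu)_i\le\rho$ once and every other inequality $J$ times. The unweighted Hessian is then $J$ times the Hessian in that theorem. Finally, $\alpha_2(\rho,1/J)\to(1+\rho)^2$ as $J\to\infty$. ∎

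## VII. Robustness Margins of Barrier MPC

A different stability test might avoid $m$ altogether. We now show that the true margins also have a sharp threshold. Consider

$$x_{k+1}=ax_k+u_k+(\Delta u)_k+d_k,\qquad x_0=0,$$

where $x_k,u_k\in\mathbb R^n$ and $a$ is a scalar. The controller has horizon one and identity state and input weights, and it measures $\kappa x_k$. Thus $H=2I$, $\theta_k=-a\kappa x_k$ and $u_k=\phi(\theta_k)$.

The loop is *stable* if $\|u\|_T\le\gamma\|d\|_T$ for some $\gamma$ and all $d,T$. As in [5], two margins are considered.

*Task 1.* Let $a=-\frac12$ and $\Delta=0$. The gain margin $\kappa^*$ is the supremum of the $\bar\kappa$ such that the loop is stable for all $\kappa\in[0,\bar\kappa]$.

*Task 2.* Let $a=\frac12$ and $\kappa=1$. The uncertainty margin $b^*$ is the supremum of the $b$ such that the loop is stable for every causal $\Delta$ with $\|\Delta u\|_T\le b\|u\|_T$ for all $u,T$.

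### A. Threshold for the True Margins

**Lemma VII.1.**

1. *If $\sigma\ge0$ and $u^T\nabla B(u)\ge\sigma|u|^2$ for all interior $u$, then $\kappa^*\ge3(2+\mu\sigma)$ and $b^*\ge3+\mu\sigma$.*
2. *If $\nabla B(u)=\lambda u$ for some interior $u\ne0$, or if $\lambda$ is an eigenvalue of $W_0$, then $\kappa^*\le3(2+\mu\lambda)$.*
3. *For every interior $u\ne0$, $b^*\le3+\mu|\nabla B(u)|/|u|$.*

*Proof:* 1) Put $g=2+\mu\sigma$. By (1), $u_k^T\theta_k\ge g|u_k|^2$.

In Task 1, $\theta=\kappa(2z+1)^{-1}(u+d)$. On the unit circle, $(2z+1)^{-1}$ has real part at most $1/3$ and modulus at most one. Causality and Parseval's identity give

$$g\|u\|_T^2\le\tfrac\kappa3\|u\|_T^2+\kappa\|u\|_T\|d\|_T.$$

The loop is therefore stable for $\kappa<3g$.

In Task 2, $-2\theta_{k+1}=u_k-\theta_k+(\Delta u)_k+d_k$ and $\theta_0=0$. Write $X=\|\theta\|_T$ and $U=\|u\|_T$. Then

$$2X\le\|\theta-u\|_T+bU+\|d\|_T.$$

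The sector inequality gives $X\ge gU$ and $\|\theta-u\|_T^2\le X^2-(2g-1)U^2$. Since $g\ge2$,

$$\big(2X-(g+1)U\big)^2-\big(X^2-(2g-1)U^2\big)=(X-gU)\big(3X-(g+4)U\big)\ge0.$$

Also $2X-(g+1)U\ge0$, so $\|\theta-u\|_T\le2X-(g+1)U$. It follows that $(g+1-b)U\le\|d\|_T$, and the loop is stable for $b<g+1$.

2) Let $\kappa=3(2+\mu\lambda)$. For an interior $u$, define $\theta$ by (1). One disturbance pulse moves the state to $2\theta/\kappa$, where the controller returns $u$. The constant disturbance

$$d=\frac{3\theta}\kappa-u=\frac{3\mu}\kappa\big(\nabla B(u)-\lambda u\big)$$

keeps the state there. Letting $T\to\infty$ shows that stability requires $|u|\le\gamma|d|$. This fails if $\nabla B(u)=\lambda u$ with $u\neq0$. It also fails as $u\to0$ along an eigenvector of $W_0$ with eigenvalue $\lambda$, because then $d=O(|u|^2)$.

3) Define $\theta$ by (1), and let $\Delta$ be the constant matrix $-(\theta+u)u^T/|u|^2$. Its norm is at most $3+\mu|\nabla B(u)|/|u|$. The state $-2\theta$ is an equilibrium with input $u\neq0$, and one disturbance pulse reaches it. The loop is therefore not stable. ∎

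**Theorem VII.2.** *Fix $\rho\ge1$, $\omega>0$ and $\mu>0$. On $\mathcal C(\rho,\omega)$ the numbers*

$$3\big(2+\mu\lambda_{\min}(W_1)\big)\quad\text{and}\quad3+\mu\lambda_{\min}(W_1)$$

*approximate $\kappa^*$ and $b^*$, respectively, within the factor $\alpha_1(\rho,\omega)$. For either margin, every smaller constant factor is NP-hard.*

*Proof:* By Theorem V.2, part 1 of Lemma VII.1 applies with $\sigma=\lambda_{\min}(W_1)$. Parts 2 and 3, the latter with $u\to0$ along an eigenvector, give

$$\kappa^*\le3\big(2+\mu\lambda_{\min}(W_0)\big),\qquad b^*\le3+\mu\lambda_{\min}(W_0).$$

The first claim follows from $W_0\preceq\alpha_1W_1$ and $\alpha_1\ge1$.

Now take the instances of Theorem VI.2, with $\varepsilon<h_0$, and multiply every $l_i$ by a constant $\Lambda$. This multiplies $m$ and $\lambda$ by $\Lambda^2$. In case (Y), the lemma gives

$$\kappa^*\le3\big(2+\mu\Lambda^2(h_1+\varepsilon)\big),\qquad b^*\le3+\mu\Lambda^2(h_1+\varepsilon).$$

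In case (N), part 1 with $\sigma=m$ gives

$$\kappa^*\ge3\big(2+\mu\Lambda^2(h_0-\varepsilon)\big),\qquad b^*\ge3+\mu\Lambda^2(h_0-\varepsilon).$$

Both ratios tend to $h_0/h_1$ as $\Lambda\to\infty$ and $\varepsilon\to0$. ∎

**Remark 3.** For a plain box the two estimates are exact, since $\nabla B(u)$ is parallel to $u$ on each coordinate axis. In these loops the IQCs of [5] are also satisfied by the linear law $u=\theta/(2+\mu m)$. Whatever their order, they therefore certify at most $3(2+\mu m)$ and $3+\mu m$. For identical limits, $\omega=1$ and $\mu\to\infty$, the improvement over those tests tends to

$$\frac{h_1}{h_2}=\frac{(1+\rho)(1+\rho^{-1/2})^2}8,$$

which is unbounded in $\rho$.

### B. Numerical Example

Table I evaluates the thresholds for three choices of weight.

**Table I. Thresholds for $m$ ($\alpha_2$) and for the margins ($\alpha_1$)**

| Barrier | $\omega$ | $\alpha_2$, $\rho=2$ | $\alpha_1$, $\rho=2$ | $\alpha_2$, $\rho=10$ | $\alpha_1$, $\rho=10$ |
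|---|---|---|---|---|---|
| Gradient recentered | $1$ | 1.406 | 1.287 | 15.28 | 6.413 |
| Weight recentered | $\rho$ | 1.170 | 1.125 | 4.240 | 3.025 |
| Corollary 1 | $\rho^3$ | 1 | 1 | 1 | 1 |

Next, apply the limits $-0.5\le u_i\le1$ and the weight $\mu=0.8$ from the example in [5] to the loop of Task 2, with $\omega=1$. Here $\rho=2$ and each $l_i$ is twice a unit vector.

For the plain box $m=32/9$, so the tests of [5] certify at most $b\approx5.844$. The true margin is $b^*\approx6.108$, and Theorem VII.2 finds it. If symmetric constraints on up to three inputs each may be added, Theorem VI.3 and Lemma VII.1 show that $b^*\le6.109$ and $b^*\ge6.999$ are NP-hard to distinguish.

Finally, take $\omega=8$ and $\mu=1/3$ on the plain box. The controller has the same linearization at the origin as before, and now $b^*=7$ exactly.

## VIII. Conclusion

For hard two-sided linear constraints, bounding each constraint separately gives the best worst-case factor for $m$ that polynomial time allows, unless P = NP. The corresponding sector bound is optimal in the same sense for the true margins of the two loops considered. Both factors depend only on the asymmetry of the limits and on their weights, and both equal one for the cubic weights of Corollary 1. The lower bounds concern growing dimension. They leave open the thresholds for relaxed barriers and for constraints of fixed bandwidth.

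## Appendix A

We prove Lemma IV.2. Apply Theorem IV.1 with $\zeta=\delta^2/2$ and discard isolated vertices. Consider vectors $f_v\in\mathbb R^\Sigma$ and $g_w\in\mathbb R^{\Sigma'}$ that satisfy

$$g_w(b)=\sum_{a:\ \pi_e(a)=b}f_v(a)\qquad\text{for all edges }e=(v,w)\text{ and all }b\in\Sigma'.$$

Fix an integer $M\ge2^{|\Sigma|}/\zeta$. Form a vector $y$ by listing, for every edge $(v,w)$,

- each number $s^Tf_v$ with $s\in\{-1,1\}^\Sigma$, once;
- each number $s^Tg_w$ with $s\in\{-1,1\}^{\Sigma'}$, $M$ times.

Let $Y$ be the subspace of all vectors obtained in this way. It is computable in polynomial time because the alphabets are fixed.

If a labeling satisfies every edge, take $f_v$ and $g_w$ to be the unit vectors of the labels. Every entry of $y$ is then $\pm1$.

In case (N), let $y\in Y$ with $\|y\|_\infty\le1$. Then $\sum_a|f_v(a)|\le1$ and $\sum_b|g_w(b)|\le1$. Label the vertices independently, giving $v$ the label $a$ with probability at least $|f_v(a)|$, and $w$ the label $b$ with probability at least $|g_w(b)|$. The edge $e=(v,w)$ is satisfied with probability at least

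$$\sum_b|g_w(b)|\sum_{a:\ \pi_e(a)=b}|f_v(a)|\ \ge\ |g_w|^2.$$

The mean of $|g_w|^2$ over the edges is therefore at most $\zeta$. This mean equals the mean square of the entries of the second kind. Entries of the first kind make up at most a fraction $\zeta$ of all entries, and have modulus at most one. Hence $|y|^2/p\le2\zeta=\delta^2$, and the general case follows by scaling. ∎

## Appendix B

We prove Theorem VI.3. Write $\beta=\beta_{\rho,\omega}$ and $h_3=|\beta'''(0)|$. Take $V\subset\mathbb R^n$ from Lemma VI.1 with $q,\eta\le1/(2\rho)$. Let $(p_{ij})$ be the orthogonal projector onto $V^\perp$.

Introduce $n^2$ further inputs $v_{ij}$ and the equations

$$v_{ij}-v_{i,j-1}-\eta n^{-2}p_{ij}u_j=0,\qquad v_{in}=0,\qquad 1\le i,j\le n,\tag{7}$$

where $v_{i0}$ is read as zero. Their solution space is $V'=\{(u,v(u)):u\in V\}$ for a linear map $v$. The rows of a projector have norm at most one, so $|v(u)|\le\eta|u|/n$. In case (N), $V'$ therefore satisfies (4) with $2\eta$ in place of $\eta$.

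Let $C$ be the coefficient matrix of (7). Clear its denominators, and multiply it by an integer large enough that

$$\|Cx\|_\infty\ge\eta^{-1}\operatorname{dist}(x,V')\quad\text{for all }x.\tag{8}$$

Polynomially many digits suffice. Indeed, for an integer matrix $C$, the nonzero eigenvalues of $C^TC$ have product at least one, and each is at most the trace. From now on $u$ denotes all $n+n^2$ inputs, and the constraints are

$$-1\le u_i\le\rho,\qquad \|Cu\|_\infty\le1.$$

Each row of $C$ has at most three nonzero entries.

In case (N), let $u$ be interior and $|x|=1$. Let $t$ and $z$ be their orthogonal projections onto $V'$, and put $e=|x-z|$. By (8), $|u-t|\le\eta$, so $\|t\|_\infty\le2\rho$. Hence

$$\Big|\sum_iu_ix_i^2\Big|\le\Big|\sum_it_iz_i^2\Big|+\eta+\rho\,|x-z|\,|x+z|\le5\rho\eta+2\rho e.$$

The symmetric constraints contribute at least $2|Cx|^2\ge2e^2/\eta^2$ to $x^T\nabla^2B(u)x$. With (3), this gives

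$$\begin{aligned}x^T\nabla^2B(u)x&\ge h_0-5h_3\rho\eta-2h_3\rho e+2e^2/\eta^2\\&\ge h_0-5h_3\rho\eta-\tfrac12(h_3\rho\eta)^2.\end{aligned}$$

For small $\eta$ the last expression is at least $h_0-\varepsilon$.

In case (Y), put $\tau'=(\tau,v(\tau))$ and $u=s\tau'$, where $s\in(-1,\rho)$ is nonzero. Then $Cu=0$. The entries of $u$ indexed by $S$ equal $(1-q)s$. All other entries have modulus at most $1/2$, and together they carry at most the fraction $q+\eta^2$ of $|u|^2$. In particular, $u$ is interior.

Since $Cu=0$, the symmetric constraints contribute nothing to

$$\frac{u^T\nabla^2B(u)u}{|u|^2}\qquad\text{or}\qquad\frac{|\nabla B(u)|^2}{|u|^2}.$$

These quotients are the averages of $\beta''(u_i)$ and $(\beta'(u_i)/u_i)^2$ over the nonzero entries, with weights $u_i^2/|u|^2$. Both functions are bounded on $[-\frac12,\frac12]$. As $q,\eta\to0$, the averages therefore tend to $\beta''(s)$ and $(\beta'(s)/s)^2$, uniformly over the instances. Choosing the two values of $s$ as in Theorem VI.2 completes the proof. ∎
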